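\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\cc}{\mathbf c}
\newcommand{\hl}{\widehat\ell}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning in Stackelberg Security Games\\
without Forced Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof that a defender who sees only aggregate
attacks can achieve $\mathcal O(\sqrt T)$ regret in Repeated Stackelberg
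Security Games (RSSGs) with time-varying attack intensities.
\citet{chen2026} obtained this guarantee with exponential weights, whose
analysis requires bounded loss estimates and therefore a carefully chosen
exploration distribution. We replace the exponential by a multiple of
$\sqrt{1+z^2}-z$. A second moment controls the mean of both this factor and
its reciprocal, so the proof needs no barycentric spanner, optimal design,
range estimate, or exploration cost. The resulting guarantee improves their
main theorem by a factor of $\sqrt d$, where $d$ is the dimension of the
payoff space. The same telescoping inequality also gives their theorem as
stated, for their algorithm and all admissible parameters. A simpler
instance yields the matching $\Omega(\sqrt T)$ lower bound.
\end{abstract}

\section{Introduction}

A Stackelberg security game describes a defender who announces a randomized
protection plan and attackers who choose their targets in response. When the
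game is repeated against changing attackers, the defender aims to do nearly
as well as the best fixed plan \citep{balcan2015}. \citet{chen2026} allow up
to $C$ followers per round, each attacking up to $F$ targets, and reveal
only the number of attacks on each target. Their main theorem bounds the
expected regret by $4CFd\sqrt{T\log|V|}$, where $V$ is a finite set of
candidate strategies whose payoff vectors span a space of dimension $d$.

However, much of the proof serves a requirement of the learning rule. The
inequality $e^{-z}\le1-z+z^2$ fails for very negative $z$, so the loss
estimates must be bounded. To bound them, one finds a well-spread set of
strategies, forces the defender to sample it, estimates the inverse
second-moment matrix, and pays for the forced rounds. Reducing the factor $d$
to $\sqrt d$ takes a further argument from convex geometry or experimental
design. The shortest proofs we know of the underlying linear bandit bound
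have this form \citep{bubeck2012,lattimore2024}. We remove all of these steps
by choosing an update that tolerates unbounded estimates.

\begin{table}[t]
\centering
\small
\caption{Ingredients of regret proofs for linear losses in $[-1,1]$ on a
finite set $V$.}
\label{tab:comparison}
\begin{tabular}{@{}llccl@{}}
\toprule
\textbf{Results} & \textbf{Geometric input} & \textbf{Mixing}
& \textbf{Range bound} & \textbf{Regret}\\
\midrule
\textbf{Theorem~\ref{thm:main}} & none & no & no & $3\sqrt{dT\log|V|}$\\
\citet[Thm.~2]{chen2026} & barycentric spanner & yes & yes
& $4d\sqrt{T\log|V|}$\\
\citet[Prop.~3]{chen2026} & optimal design & yes & yes
& $4\sqrt{dT\log|V|}$\\
\citet{bubeck2012} & John's theorem & yes & yes & $2\sqrt{3dT\log|V|}$\\
\citet{dai2023} & none & no & yes & $\widetilde{\mathcal O}(\sqrt{dT})$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Our Contributions.}

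\emph{\textbf{A proof from second moments alone.}}
Theorem~\ref{thm:main} gives a stronger guarantee than the main theorem of
\citet{chen2026}, in the same model and for every horizon. Its only new
ingredient is Lemma~\ref{lem:factor}, a scalar statement proved by one use of
Jensen's inequality and a difference of squares. The other steps are
standard, and we prove them in full.

\emph{\textbf{The original statement from the same inequality.}}
The simplification comes from changing the update, whereas the original
theorem names a particular algorithm. We therefore also prove that statement
unchanged, as Theorem~\ref{thm:exp2}. This additional step uses the
classical range estimate, and we claim no new idea for it.

\emph{\textbf{A lower bound with linear payoffs.}}
Proposition~\ref{prop:lower} uses a game in which best responses never
change. This removes the case analysis from the lower bound of
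\citet{chen2026} and doubles its constant.

\subsection{Related Works}

\textbf{Learning in security games.}
\citet{balcan2015} restrict the defender to points at or near the vertices
of best-response regions. \citet{bernasconi2023} and \citet{balcan2025}
reduce related problems to linear bandits by working with payoff vectors.
Our model and the exact reduction in Lemma~\ref{lem:finite}, including its
argument, are those of \citet{chen2026}.

\textbf{Exploration in linear bandits.}
Building on \citet{auer2002}, \citet{dani2007} combine exponential weights
with the spanners of \citet{awerbuch2008}, and \citet{bubeck2012} gain a
factor of $\sqrt d$ through John's theorem. Our loss estimator, its moment
identities, and the logarithmic potential come from this line of work.
Avoiding forced exploration is not new in itself. \citet{kocak2014} and
\citet{neu2015} do so with nonnegative loss estimates. Closest to this paper,
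\citet{dai2023} remove John's exploration, as a special case of a result on
Markov decision processes. They retain exponential weights, add a bonus, and
modify the estimator so that it meets the range condition. Our update has no
such condition. Table~\ref{tab:comparison} compares these arguments.

\textbf{Robust updates and bonuses.}
Since $\sqrt{1+z^2}-z=e^{-\operatorname{arsinh}z}$, our update passes each
estimate through an influence function of the kind introduced by
\citet{catoni2012}. \citet{lee2021} use Catoni's estimator in linear bandits.
Favoring actions whose estimates have large variance follows
\citet{bartlett2008} and \citet{zimmert2022}, and a non-exponential factor
appears in the Prod algorithm of \citet{cesa2007}. We are not aware of an
earlier use of the pairing of factor and bonus in Lemma~\ref{lem:factor}.

\section{RSSGs with Varying Attack Intensities}
\label{sec:model}

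\begin{definition}
An RSSG has $N$ targets, $K$ follower types, a maximum intensity $F\le N$,
and a horizon $T$. The defender chooses $\w$ in the probability simplex
$\mathcal W\subset\mathbb R^N$. An attack on target $j$ by a follower of type
$k$ gives the defender and the follower the respective utilities
\[
 U_j(\w)=\lambda_j^r(1-w_j)+\rho_j^rw_j,
 \qquad
 u_j^k(\w)=\lambda_j^k(1-w_j)+\rho_j^kw_j,
\]
with known parameters $\lambda_j^r,\rho_j^k\in[-1,0]$ and
$\rho_j^r,\lambda_j^k\in[0,1]$.
\end{definition}

A follower of type $k$ and intensity $l\in\{1,\dots,F\}$ attacks a set $A$ of
$l$ targets that maximizes $\sum_{j\in A}u_j^k(\w)$. Ties are resolved in the
defender's favor and then by target index. We write
$f_l^k(\w)=\sum_{j\in A}U_j(\w)$ for the defender's resulting utility.

\section{Learning from aggregate attacks}
\label{sec:bandit}

\subsection{Feedback model and candidate strategies}

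Round $t$ has $m_{kl}(t)$ followers of type $k$ and intensity $l$. These
counts are chosen before the game, subject only to
$\sum_{k,l}m_{kl}(t)\le C$. If the defender plays $\w(1),\dots,\w(T)$, the
payoffs and the regret are
\[
 r_t(\w)=\sum_{k,l}m_{kl}(t)f_l^k(\w),
 \qquad
 R(T)=\max_{\w\in\mathcal W}\sum_{t=1}^Tr_t(\w)-\sum_{t=1}^Tr_t(\w(t)).
\]
In particular, $|r_t|\le CF$ and $R(T)\le2CFT$. The defender sees only the
number $\nu_j(t)$ of attacks on each target $j$, which determines
$r_t(\w(t))=\sum_j\nu_j(t)U_j(\w(t))$.

A response profile $\sigma$ assigns a set $\sigma_l^k$ of $l$ targets to each
pair $(k,l)$. These sets are all best responses exactly on the polytope
\[
 P(\sigma)=\{\w\in\mathcal W:\ u_i^k(\w)\ge u_j^k(\w)
 \text{ for all }k,l,\ i\in\sigma_l^k,\ j\notin\sigma_l^k\}.
\]
Let $V$ be the set of all vertices of these polytopes. It does not depend
on $T$.

\begin{lemma}[Reduction to vertices]
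\label{lem:finite}
Some $\w^\star\in V$ maximizes $\sum_tr_t$ over $\mathcal W$, and
$|V|\le\binom{N+K\binom N2}{N-1}$.
\end{lemma}

The proof is in Appendix~\ref{app:finite}.

\subsection{Payoff coordinates and the square-root update}

Let $d\le KF$ be the dimension of the span of the payoff vectors
$\mathbf a(\w)=(f_l^k(\w))_{k,l}$, $\w\in V$. We assume $d\ge1$ and
$|V|\ge2$, since otherwise every candidate is optimal. Fix \emph{any} basis
of the span, and let $\cc(\w)\in\mathbb R^d$ be the coordinates of
$\mathbf a(\w)$. Because $r_t(\w)$ is linear in $\mathbf a(\w)$, there are
vectors $\mathbf g_t$ with
\[
 \ell_t(\w):=-\frac{r_t(\w)}{CF}=\cc(\w)^\top\mathbf g_t\in[-1,1]
 \qquad(\w\in V).
\]
The defender draws $\w(t)$ from a distribution $p_t$ that is positive on $V$.
The vectors $\cc(\w)$ span $\mathbb R^d$, so
$S_t=\sum_{\w\in V}p_t(\w)\cc(\w)\cc(\w)^\top$ is positive definite. Define
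the loss estimates and leverage scores
\begin{equation}
 \hl_t(\w)=\cc(\w)^\top S_t^{-1}\cc(\w(t))\,\ell_t(\w(t)),
 \qquad
 \kappa_t(\w)=\cc(\w)^\top S_t^{-1}\cc(\w).
 \label{eq:estimates}
\end{equation}
We write $\E_t$ for expectation given the rounds before $t$, and
$\ip xy=\sum_{\w\in V}x(\w)y(\w)$.

\begin{lemma}[Moments of the estimates]
\label{lem:moments}
For every $\w\in V$, $\E_t[\hl_t(\w)]=\ell_t(\w)$ and
$\E_t[\hl_t(\w)^2]\le\kappa_t(\w)$. Moreover, $\ip{p_t}{\kappa_t}=d$.
\end{lemma}

A single score $\kappa_t(\w)$ can be arbitrarily large, and only the average
is controlled. We therefore want a weight multiplier whose mean grows at most
linearly in $\kappa_t(\w)$. To protect the weight of the best strategy, the
mean of its reciprocal should have a bound free of $\kappa_t(\w)$. The next
lemma provides both properties.

\begin{lemma}[Square-root factor]
\label{lem:factor}
Let $0<\eta<1$, and let $Z$ be a random variable with $\E[Z]=\ell\ge-1$ and
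$\E[Z^2]\le\kappa$. Then
\[
 \Phi=\Phi(Z,\kappa):=
 \frac{\sqrt{1+\eta^2\kappa}-\eta}{1-\eta}
 \left(\sqrt{1+\eta^2Z^2}-\eta Z\right)
\]
is positive and satisfies
\[
 \E[1/\Phi]\le1+\eta\ell,
 \qquad
 \E[\Phi]\le1-\eta\ell+\frac{\eta^2\kappa}{1-\eta}.
\]
\end{lemma}

Appendices~\ref{app:moments} and~\ref{app:factor} prove these lemmas. The
second factor of $\Phi$ takes the place of $e^{-\eta Z}$. The first is a
bonus for strategies whose losses are poorly estimated.
Algorithm~\ref{alg:sqrt} multiplies the weights by $\Phi$ and samples
directly from them.

\begin{algorithm}[H]
\caption{Square-root weights}
\label{alg:sqrt}
\small
\textbf{Input:} The game and $\eta\in(0,1)$.
Let $x_1$ be uniform on $V$. For $t=1,\dots,T$:
\begin{enumerate}[label=(\alph*),leftmargin=2em,nosep]
\item Set $p_t=x_t$.
\item Play $\w(t)\sim p_t$, observe the attack counts, and compute
\eqref{eq:estimates}.
\item Set $\phi_t(\w)=\Phi(\hl_t(\w),\kappa_t(\w))$ for $\w\in V$.
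\item Set $x_{t+1}(\w)=x_t(\w)\phi_t(\w)/\ip{x_t}{\phi_t}$ for $\w\in V$.
\end{enumerate}
\end{algorithm}

The algorithm of \citet{chen2026} differs in its basis and in two steps.

\begin{algorithm}[H]
\caption{Barycentric-spanner EXP2 \citep[Algorithm~2]{chen2026}}
\label{alg:exp2}
\small
\textbf{Input:} The game, $\eta>0$, $\gamma\in(0,1)$, and a basis
$\mathbf a(\w_1),\dots,\mathbf a(\w_d)$, $\w_i\in V$, in which
$\|\cc(\w)\|_\infty\le1$ for all $\w\in V$. Let $\mu$ be uniform on
$\w_1,\dots,\w_d$.

Run Algorithm~\ref{alg:sqrt} with $p_t=(1-\gamma)x_t+\gamma\mu$ in (a) and
$\phi_t(\w)=\exp(-\eta\hl_t(\w))$ in (c).
\end{algorithm}

\subsection{Regret guarantees}

\begin{theorem}[Square-root regret without forced exploration]
\label{thm:main}
For every follower sequence, $T\ge1$, and $0<\eta<1$,
Algorithm~\ref{alg:sqrt} satisfies
\begin{equation}
 \E[R(T)]\le CF\left(\frac{\log|V|}{\eta}+\frac{\eta dT}{1-\eta}\right).
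 \label{eq:main}
\end{equation}
If $\eta/(1-\eta)=\sqrt{\log|V|/(dT)}$, then
$\E[R(T)]\le3CF\sqrt{dT\log|V|}$.
\end{theorem}

\begin{theorem}[Theorem~2 of \citealp{chen2026}]
\label{thm:exp2}
For every follower sequence, $T\ge1$, and $0<\eta d^2\le\gamma<1$,
Algorithm~\ref{alg:exp2} satisfies
\begin{equation}
 \E[R(T)]\le CF\left(\frac{\log|V|}{\eta}+\frac{\eta dT}{1-\gamma}
 +2\gamma T\right).
 \label{eq:exp2}
\end{equation}
If $\eta=\min\bigl\{\frac1{2d^2},\frac1{2d}\sqrt{\log|V|/T}\bigr\}$ and
$\gamma=\eta d^2$, then $\E[R(T)]\le4CFd\sqrt{T\log|V|}$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:regret}. Every pair allowed in
Theorem~\ref{thm:exp2} has $\eta\le\gamma$, so \eqref{eq:main} is smaller
than \eqref{eq:exp2} at the same learning rate. Theorem~\ref{thm:main} also
improves the bound $4CF\sqrt{dT\log|V|}$ that
\citet[Proposition~3]{chen2026} obtain from an optimal design.

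Finally, no algorithm has a better dependence on $T$.

\begin{proposition}[Matching lower bound]
\label{prop:lower}
There is an RSSG with $N=2$, $K=1$, and $F=2$ with the following property.
For all $C,T\ge1$ and every randomized defender, even one that sees the
counts $m_{kl}(t)$ after each round, some fixed sequence with exactly $C$
followers per round gives $\E[R(T)]\ge C\sqrt T/(2\sqrt3)$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

Square-root regret under aggregate feedback follows from a reduction to
vertices, the first two moments of the usual estimator, and one scalar
lemma. Spanners and optimal designs entered the earlier proofs to keep
the argument of an exponential bounded. With the square-root factor they are
unnecessary, and the $\sqrt d$ dependence follows directly. Like EXP2, the
algorithm keeps a weight for every element of $V$, which may be exponentially
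large.

\section*{AI Use Statement}

The arguments and the text were produced by an AI system. They have not been
checked with a proof assistant.

\section*{Reproducibility Statement}

Sections~\ref{sec:model} and~\ref{sec:bandit} contain all definitions, and the
appendices contain all proofs. No proof relies on a cited result or on a
numerical computation.

\appendix

\section{Proofs of the upper bounds}

\subsection{Reduction to vertices}
\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $\sigma$ be the profile played against a given $\w\in\mathcal W$. The
affine function $G=\sum_{t,k,l}m_{kl}(t)\sum_{j\in\sigma_l^k}U_j$ equals
$\sum_tr_t$ at $\w\in P(\sigma)$. It is at most $\sum_tr_t$ on all of
$P(\sigma)$, because ties favor the defender. A vertex $\mathbf v$ that
maximizes $G$ on $P(\sigma)$ therefore satisfies
$\sum_tr_t(\mathbf v)\ge G(\mathbf v)\ge G(\w)=\sum_tr_t(\w)$.
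For the count, each vertex is the unique solution of $\sum_jw_j=1$ and some
$N-1$ of the $N+K\binom N2$ equations $w_j=0$ and $u_i^k=u_j^k$. Thus $V$ is
finite, and its best element is optimal in $\mathcal W$.
\end{proof}

\subsection{Moments of the estimates}
\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Put $\cc=\cc(\w)$ and $\mathbf y=\cc(\w(t))$. Then
$\E_t[\mathbf y\mathbf y^\top]=S_t$ and
$\ell_t(\w(t))=\mathbf y^\top\mathbf g_t\in[-1,1]$, so
\begin{align*}
 \E_t[\hl_t(\w)]
 &=\cc^\top S_t^{-1}\E_t[\mathbf y\mathbf y^\top]\mathbf g_t=\ell_t(\w),\\
 \E_t[\hl_t(\w)^2]
 &\le\cc^\top S_t^{-1}\E_t[\mathbf y\mathbf y^\top]S_t^{-1}\cc=\kappa_t(\w),\\
 \ip{p_t}{\kappa_t}
 &=\operatorname{tr}\bigl(S_t^{-1}\E_t[\mathbf y\mathbf y^\top]\bigr)=d.
 \qedhere
\end{align*}
\end{proof}

\subsection{The square-root factor}
\label{app:factor}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
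Put $s=\sqrt{1+\eta^2\kappa}$, $b=(s-\eta)/(1-\eta)\ge1$, and
$\delta=\eta(1+\ell)\ge0$. The two numbers $\sqrt{1+\eta^2Z^2}\pm\eta Z$ are
positive and have product one. By Jensen's inequality, their means are at
most $s\pm\eta\ell$. Using $\eta\ell=\delta-\eta$ and
$\delta/b\le\delta\le b\delta$, we obtain
\begin{align*}
 \E[1/\Phi]&\le\frac{s-\eta+\delta}{b}\le1-\eta+\delta=1+\eta\ell,\\
 \E[\Phi]&\le b(s+\eta-\delta)\le\frac{s^2-\eta^2}{1-\eta}-\delta
 =1-\eta\ell+\frac{\eta^2\kappa}{1-\eta}.
 \qedhere
\end{align*}
\end{proof}

\subsection{Proofs of the regret theorems}
\label{app:regret}

Write $L=\log|V|$ and take $\w^\star$ from Lemma~\ref{lem:finite}. This
strategy is not random, since the follower sequence is fixed. Moreover,
\begin{equation}
 \E[R(T)]=CF\,\E\sum_{t=1}^T\bigl(\ip{p_t}{\ell_t}-\ell_t(\w^\star)\bigr).
 \label{eq:regret}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
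\textbf{Step 1: Follow the weight of the best strategy.}
Lemmas~\ref{lem:moments} and~\ref{lem:factor}, with $\log y\ge1-1/y$, give
for every $\w\in V$
\begin{equation}
 \E_t[\log\phi_t(\w)]\ge-\eta\ell_t(\w),
 \qquad
 \E_t[\phi_t(\w)]\le1-\eta\ell_t(\w)+\frac{\eta^2\kappa_t(\w)}{1-\eta}.
 \label{eq:conditions}
\end{equation}
By update (d) and $\log y\le y-1$,
\begin{align*}
 \E_t\left[\log\frac{x_{t+1}(\w^\star)}{x_t(\w^\star)}\right]
 &\ge\E_t\bigl[\log\phi_t(\w^\star)+1-\ip{x_t}{\phi_t}\bigr]\\
 &\ge\eta\bigl(\ip{x_t}{\ell_t}-\ell_t(\w^\star)\bigr)
 -\frac{\eta^2}{1-\eta}\ip{x_t}{\kappa_t}.
\end{align*}
The logarithms on the left sum to $\log(|V|\,x_{T+1}(\w^\star))\le L$. Hence
\begin{equation}
 \E\sum_{t=1}^T\bigl(\ip{x_t}{\ell_t}-\ell_t(\w^\star)\bigr)
 \le\frac L\eta+\frac{\eta}{1-\eta}\,\E\sum_{t=1}^T\ip{x_t}{\kappa_t}.
 \label{eq:telescope}
\end{equation}
Since $x_t=p_t$ and $\ip{p_t}{\kappa_t}=d$, this and \eqref{eq:regret} prove
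\eqref{eq:main}.

\smallskip\noindent\textbf{Step 2: Insert the learning rate.}
The stated choice has $1/\eta=1+\sqrt{dT/L}$, so the right side of
\eqref{eq:main} equals $CF(L+2\sqrt{dTL})$. This is at most $3CF\sqrt{dTL}$
if $L\le T$. If $L>T$, then $R(T)\le2CFT\le2CF\sqrt{dTL}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp2}]
Inequality \eqref{eq:telescope} used only \eqref{eq:conditions}, the uniform
start, and update (d). We check \eqref{eq:conditions} for
$\phi_t=e^{-\eta\hl_t}$, noting that $\eta\le\gamma<1$. Its first part holds
with equality by Lemma~\ref{lem:moments}. For the second,
$\cc(\w_i)=\mathbf e_i$ gives $S_t\succeq(\gamma/d)I_d$. Since
$\|\cc(\w)\|_2\le\sqrt d$ on $V$, it follows that
$|\eta\hl_t(\w)|\le\eta d^2/\gamma\le1$. Now apply $e^{-z}\le1-z+z^2$, valid
for $|z|\le1$, and Lemma~\ref{lem:moments}.

Because $p_t=(1-\gamma)x_t+\gamma\mu$, $\kappa_t\ge0$, and $|\ell_t|\le1$,
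\[
 (1-\gamma)\ip{x_t}{\kappa_t}\le d,
 \qquad
 \ip{p_t}{\ell_t}-\ell_t(\w^\star)
 \le(1-\gamma)\bigl(\ip{x_t}{\ell_t}-\ell_t(\w^\star)\bigr)+2\gamma.
\]
Multiplying \eqref{eq:telescope} by $1-\gamma$ and using \eqref{eq:regret},
we get
\[
 \frac{\E[R(T)]}{CF}\le\frac{(1-\gamma)L}{\eta}+\frac{\eta dT}{1-\eta}
 +2\gamma T,
\]
which implies \eqref{eq:exp2} since $\eta\le\gamma$. The stated parameters
have $\gamma\le1/2$. If $T\ge d^2L$, then $\eta=\sqrt{L/T}/(2d)$, and
\eqref{eq:exp2} is at most $CF(L/\eta+4\eta d^2T)=4CFd\sqrt{TL}$. Otherwise
$R(T)\le2CFT\le2CFd\sqrt{TL}$.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

We use the standard random-sign argument, as do \citet{chen2026}, on a
different game.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textbf{Step 1: Two intensities with opposite payoffs.}
Choose
\[
 (\lambda_1^r,\rho_1^r)=(-\tfrac12,\tfrac12),\quad
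 (\lambda_2^r,\rho_2^r)=(-1,1),\quad
 (\lambda_1^1,\rho_1^1)=(1,0),\quad
 (\lambda_2^1,\rho_2^1)=(0,0).
\]
Then $U_1=w_1-\frac12$, $U_2=1-2w_1$, $u_1^1=1-w_1$, and $u_2^1=0$. A follower
of intensity one always attacks target $1$: the only tie is at $w_1=1$, where
$U_1>U_2$. Thus $f_1^1(\w)=w_1-\frac12$ and
$f_2^1(\w)=U_1(\w)+U_2(\w)=\frac12-w_1$.

\smallskip\noindent\textbf{Step 2: Random intensities.}
Draw independent uniform signs $X_1,\dots,X_T$ before play, and let
$Y=\sum_tX_t$. Give all $C$ followers in round $t$ intensity one if $X_t=1$
and intensity two otherwise. Then $r_t(\w)=CX_t(w_1-\frac12)$. The defender
earns zero in expectation, since $X_t$ is independent of $\w(t)$, while the
best fixed strategy earns $C|Y|/2$. We have $\E[Y^2]=T$ and
$\E[Y^4]=3T^2-2T$, so H\"older's inequality
$\E[Y^2]\le(\E|Y|)^{2/3}(\E[Y^4])^{1/3}$ yields $\E|Y|\ge\sqrt{T/3}$. The
expected regret, averaged over the signs, is therefore at least
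$C\sqrt T/(2\sqrt3)$. Some fixed sign sequence attains at least this average.
\end{proof}

\end{document}
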